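\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Dom}{\mathrm{Dom}}

\begin{document}

\title{A Short Existence Proof for Optimal Multiple Stopping\\ under Sub-additive Nonlinear Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
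\maketitle

\begin{abstract}
In this paper, we give a short proof of Li's existence theorem for optimal multiple stopping times. The horizon is finite, the expectation is a sub-additive filtration consistent nonlinear expectation satisfying the standing hypotheses of Bayraktar and Yao, and the reward is a nonnegative family of random variables which is uniformly continuous along stopping times in this expectation. We first choose a maximal stopping time up to which the agent can wait without loss. An exchange argument then shows that it is optimal to use one of the rights at that time. The proof needs no Snell envelope, no single stopping theorem and no regularity of the reduced reward family. Three assumptions of the original theorem, among them positive homogeneity, are not used. We also show by an example that the reduced reward family need not be left-continuous in expectation.
\end{abstract}

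\textbf{Key words}: nonlinear expectations, optimal multiple stopping, ordering principle, exchange argument.

\textbf{MSC-classification}: 60G40

\section{Introduction}

In an optimal stopping problem under Knightian uncertainty, an agent observes a reward process $\{X_t\}_{t\in[0,T]}$ and looks for a stopping time attaining
\begin{displaymath}
\sup_{\tau\in\cS_0}\cE[X_\tau].
\end{displaymath}
Here $\cE$ is a nonlinear expectation, and $\cS_S$ denotes the set of stopping times with values between $S$ and $T$. The usual solution constructs the Snell envelope of the reward, studies its regularity, and stops when the envelope meets the reward. See \cite{E} for the linear theory and \cite{BY1}, \cite{BY2}, \cite{CR} for the nonlinear one.

Contracts with several exercise rights, such as swing options (see \cite{CT}), lead to the same question for a vector $\tau=(\tau_1,\dots,\tau_d)$ of stopping times. If the reward is a family of random variables $X(\tau)$ indexed by such vectors, the value at a stopping time $S$ is
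\begin{equation}\label{value}
v(S)=\esssup_{\tau\in\cS_S^d}\cE_S[X(\tau)].
\end{equation}
This problem was studied by Kobylanski, Quenez and Rouy-Mironescu \cite{KQR} for the linear expectation, and by Li \cite{L} for the $\mathbb{F}$-expectations of \cite{BY1}. The main theorem of \cite{L} (Theorem 4.13; all our references are to the arXiv version of August 2019) says that \eqref{value} is attained when $\cE$ satisfies the hypotheses (H0)--(H7) listed in the Appendix and the reward is $d$-admissible, bounded in $\cE$-expectation and uniformly continuous along stopping times in $\cE$-expectation.

Both papers rewrite \eqref{value} as a single stopping problem whose reward $\widehat X$ is the maximum of $d$ value functions with $d-1$ rights. This requires a single stopping theory for families of random variables, based on supermartingale systems and the approximation method of \cite{M}. It also requires the right- and left-continuity in expectation of $\widehat X$, which is the hardest part of \cite{L}. Auxiliary single stopping problems are likewise the basis of \cite{L2} for $g$-expectations, of \cite{L3} for upper semicontinuous rewards and of \cite{GQY} for Bermudan strategies.

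In the present work, we prove Li's theorem by comparing strategies directly. We choose a maximal stopping time $\theta$ such that nothing is lost by keeping all rights until $\theta$. Given a strategy $\tau$ starting from $\theta$, we choose for each $i$ a strategy which is at least as good as $\tau$ and whose $i$-th entry is minimal. An exchange shows that nothing is lost by waiting until one of these $d$ strategies acts. By maximality, one of them acts at $\theta$ almost surely. So $\tau$ is no better than using a right at $\theta$, and induction on $d$ finishes the proof. The only properties of $\cE$ that enter are strict monotonicity, time consistency, the zero-one law and sub-additivity. In particular, the domain condition (H5), positive homogeneity (H7) and the bound on the expected reward can be dropped. We do not revisit the results of \cite{L} on minimal optimal times and aggregation, or its single stopping theorem, which assumes a weaker form of continuity.

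Several ingredients have earlier sources. Freezing one entry for the induction and pasting the resulting optimizers come from \cite{KQR} and \cite{L}. The time $\theta$ is an analogue of the largest optimal stopping time of \cite{E} and \cite{KQ}. The exchange adapts to several rights the classical idea of passing to a rule which cannot be improved by stopping earlier (see \cite{CRS}), and Lemma \ref{extremal} is a case of the ordering principle of Br\'ezis and Browder \cite{BB}. For a single right, Snell envelopes are also avoided in \cite{PP}, by functional analysis under the linear expectation, and extremal stopping times are used in \cite{JY} to treat time inconsistent preferences.

Section 2 sets up the problem and proves three elementary lemmas. Section 3 contains the existence theorem. In Section 4, which is not needed for that theorem, we recover the reduction to a single stopping problem and show that $\widehat X$ can fail to be left-continuous in expectation.

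\section{The optimal $d$-stopping problem under nonlinear expectation}

Let $T>0$ be finite and let $(\Omega,\cF,\mathbb{F}=\{\cF_t\}_{t\in[0,T]},P)$ satisfy the usual conditions. As in \cite{BY1}, $\cF_0$ is trivial, so that $\cE=\cE_0$ is real-valued. Relations between random variables are understood almost surely, and monotone sequences need not be strictly monotone.

We fix an $\mathbb{F}$-expectation satisfying (H0)--(H4) and (H6); the definitions are in the Appendix. The following is all that we use. The set $\Dom^+(\cE)$ of nonnegative elements of the domain is closed under sums, and contains every nonnegative $\cF_T$-measurable variable lying below one of its elements. For $\mu\in\cS_0$, the operator $\cE_\mu$ maps $\Dom^+(\cE)$ to its $\cF_\mu$-measurable elements, and for $\xi,\eta\in\Dom^+(\cE)$:
\begin{description}
\item[(E1)] if $\xi\le\eta$, then $\cE_\mu[\xi]\le\cE_\mu[\eta]$; if in addition $\cE[\xi]=\cE[\eta]$, then $\xi=\eta$;
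\item[(E2)] $\cE_\theta[\cE_\mu[\xi]]=\cE_\theta[\xi]$ for every stopping time $\theta\le\mu$;
\item[(E3)] $\cE_\mu[\xi I_A]=\cE_\mu[\xi]I_A$ for $A\in\cF_\mu$; in particular, $\cE_\mu[0]=0$;
\item[(E4)] $\cE_\mu[\xi+\eta]\le\cE_\mu[\xi]+\cE_\mu[\eta]$.
\end{description}
Since $\xi\le\eta+|\xi-\eta|$, (E1) and (E4) give
\begin{equation}\label{lip}
|\cE_\mu[\xi]-\cE_\mu[\eta]|\le\cE_\mu[|\xi-\eta|].
\end{equation}

For $\sigma\in\cS_0^d$ and $\rho\in\cS_0$, let $\sigma[i,\rho]$ be the vector $\sigma$ with its $i$-th entry replaced by $\rho$. We also write $\min\sigma=\sigma_1\wedge\dots\wedge\sigma_d$ and $\sigma\vee\rho=(\sigma_1\vee\rho,\dots,\sigma_d\vee\rho)$.

\begin{definition}\label{reward}
A $d$-reward family is a family $\{X(\tau),\tau\in\cS_0^d\}\subset\Dom^+(\cE)$ such that $X(\tau)=X(\sigma)$ on $\{\tau=\sigma\}$ for all $\tau,\sigma\in\cS_0^d$. For $\rho,\rho'\in\cS_0$, put
\begin{displaymath}
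\delta(\rho,\rho')=\max_{1\le i\le d}\ \sup_{\sigma\in\cS_0^d}\cE\big[|X(\sigma[i,\rho])-X(\sigma[i,\rho'])|\big]\in[0,\infty].
\end{displaymath}
We call the family uniformly continuous along stopping times in $\cE$-expectation (UC$\cE$) if $\delta(\rho_n,\rho)\to0$ whenever $\rho_n\uparrow\rho$ or $\rho_n\downarrow\rho$ in $\cS_0$.
\end{definition}

\begin{remark}\label{adapted}
This is the UC$\cE$ property of \cite[Definition 4.10]{L}. A $d$-admissible family in the sense of \cite{L} is a $d$-reward family for which each $X(\tau)$ is $\cF_{\tau_1\vee\dots\vee\tau_d}$-measurable. We do not impose this measurability. As a result, freezing one entry of a UC$\cE$ $d$-reward family at a stopping time gives a $(d-1)$-reward family. It is again UC$\cE$, because freezing cannot increase $\delta$.
\end{remark}

Given a $d$-reward family, we write
\begin{displaymath}
J_\mu(\tau)=\cE_\mu[X(\tau)],\qquad J(\tau)=\cE[X(\tau)].
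\end{displaymath}
By (E1) and (E4), $\delta$ satisfies the triangle inequality. Changing one entry at a time and using \eqref{lip}, we also get
\begin{equation}\label{tele}
|J(\sigma)-J(\tau)|\le\sum_{i=1}^d\delta(\sigma_i,\tau_i).
\end{equation}

The first lemma collects the rules for switching between strategies.

\begin{lemma}\label{switch}
Let $\mu\in\cS_0$ and $\sigma,\tau\in\cS_0^d$.
\begin{description}
\item[(i)] If $\sigma^1,\dots,\sigma^k\in\cS_\mu^d$ and $A_1,\dots,A_k\in\cF_\mu$ partition $\Omega$, then $\sum_j\sigma^jI_{A_j}\in\cS_\mu^d$.
\item[(ii)] If $\sigma=\tau$ on $A\in\cF_\mu$, then $J_\mu(\sigma)=J_\mu(\tau)$ on $A$.
\item[(iii)] If $J_\mu(\sigma)\ge J_\mu(\tau)$, then $J_\theta(\sigma)\ge J_\theta(\tau)$ for every stopping time $\theta\le\mu$.
\end{description}
\end{lemma}

\begin{proof}
For (i), note that $A_j\cap\{\sigma^j_i\le t\}\in\cF_t$, since $A_j\in\cF_\mu\subset\cF_{\sigma^j_i}$. For (ii), apply (E3) to $X(\sigma)I_A=X(\tau)I_A$. For (iii), apply $\cE_\theta$ and use (E1) and (E2).
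\end{proof}

The second lemma provides extremal stopping times. An element $\rho$ of $\cR\subset\cS_0$ is maximal if $\rho'\in\cR$ and $\rho'\ge\rho$ imply $\rho'=\rho$. Minimal elements are defined in the same way. Recall that, under the usual conditions, monotone limits of stopping times are stopping times.

\begin{lemma}\label{extremal}
If a nonempty set $\cR\subset\cS_0$ contains the limits of its nondecreasing (resp., nonincreasing) sequences, then it has a maximal (resp., minimal) element.
\end{lemma}

\begin{proof}
Let $E$ be the linear expectation under $P$. Start from any $\rho_1\in\cR$ and choose $\rho_{n+1}\in\cR$ with $\rho_{n+1}\ge\rho_n$ and
\begin{displaymath}
E[\rho_{n+1}]\ge\sup\{E[\rho']:\rho'\in\cR,\ \rho'\ge\rho_n\}-1/n.
\end{displaymath}
Then $\rho=\lim_n\rho_n\in\cR$. If $\rho'\in\cR$ and $\rho'\ge\rho$, then $E[\rho']\le E[\rho]+1/n$ for all $n$, so $\rho'=\rho$. The other case is symmetric.
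\end{proof}

The third lemma says that a short postponement costs little.

\begin{lemma}\label{delay}
Let $X$ be a UC$\cE$ $d$-reward family. If $\theta_n\uparrow\theta$ in $\cS_0$ and $\tau^n\in\cS_{\theta_n}^d$, then $J(\tau^n\vee\theta)-J(\tau^n)\to0$.
\end{lemma}

\begin{proof}
For every $\rho\in\cS_0$ we have $\delta(\rho,\rho\vee\theta)=\delta(\rho\wedge\theta,\theta)$, because the differences of rewards defining the two sides agree on $\{\rho<\theta\}$ and vanish elsewhere. By \eqref{tele}, it is therefore enough to fix $i$ and show that $\rho_n=\tau^n_i\wedge\theta$ satisfies $\delta(\rho_n,\theta)\to0$. Note that $\theta_n\le\rho_n\le\theta$.

If this fails, we may pass to a subsequence and assume that $\delta(\rho_n,\theta)>2\varepsilon>0$ for all $n$. For fixed $n$, we have $\rho_n\wedge\theta_m\uparrow\rho_n$ as $m\to\infty$. Hence we can choose $n_1<n_2<\cdots$ such that
\begin{displaymath}
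\rho'_k=\rho_{n_k}\wedge\theta_{n_{k+1}}\quad\text{satisfies}\quad\delta(\rho'_k,\rho_{n_k})<\varepsilon.
\end{displaymath}
The triangle inequality gives $\delta(\rho'_k,\theta)>\varepsilon$. But $\theta_{n_k}\le\rho'_k\le\theta_{n_{k+1}}$, so $\rho'_k\uparrow\theta$. This contradicts the UC$\cE$ property.
\end{proof}

\section{Existence of optimal $d$-stopping times under nonlinear expectation}

We can now prove the existence theorem. By Remark \ref{adapted}, it contains \cite[Theorem 4.13]{L}.

\begin{theorem}\label{main}
Let the $\mathbb{F}$-expectation satisfy (H0)--(H4) and (H6), and let $X$ be a UC$\cE$ $d$-reward family, $d\ge1$. Then for every $S\in\cS_0$ there is $\tau^*\in\cS_S^d$ such that
\begin{displaymath}
\cE_S[X(\tau^*)]=\esssup_{\tau\in\cS_S^d}\cE_S[X(\tau)].
\end{displaymath}
\end{theorem}

\begin{proof}
We use induction on $d$. The argument below also covers $d=1$, where no induction hypothesis is needed.

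\medskip\noindent\emph{Step 1: waiting as long as possible.}
Put $G(\rho)=\sup_{\tau\in\cS_\rho^d}J(\tau)\in[0,\infty]$, which is nonincreasing in $\rho$, and
\begin{displaymath}
\cR=\{\rho\in\cS_S:G(\rho)=G(S)\}.
\end{displaymath}
This set contains $S$. If $\theta_n\in\cR$ and $\theta_n\uparrow\rho$, choose $\tau^n\in\cS_{\theta_n}^d$ with $J(\tau^n)\to G(S)$. Lemma \ref{delay} gives $J(\tau^n\vee\rho)\to G(S)$, so $\rho\in\cR$. By Lemma \ref{extremal}, $\cR$ has a maximal element $\theta$, which we now fix.

\medskip\noindent\emph{Step 2: the candidate.}
For each $i$ and each $\rho\in\cS_\theta$, there is $\pi^{i,\rho}\in\cS_\theta^d$ with $i$-th entry $\rho$ such that
\begin{equation}\label{frozen}
J_\theta(\sigma[i,\rho])\le J_\theta(\pi^{i,\rho})\quad\text{for all }\sigma\in\cS_\theta^d.
\end{equation}
For $d=1$, take $\pi^{1,\rho}=\rho$. For $d>1$, apply the induction hypothesis at time $\theta$ to the family with $i$-th entry frozen at $\rho$ (see Remark \ref{adapted}).

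Let $B_i\in\cF_\theta$ be the event that $i$ is the first index maximizing $J_\theta(\pi^{i,\theta})$, and set $\tau^*=\sum_i\pi^{i,\theta}I_{B_i}$. By Lemma \ref{switch}, $\tau^*\in\cS_\theta^d$ and $J_\theta(\tau^*)=\max_iJ_\theta(\pi^{i,\theta})$. Any $\sigma\in\cS_\theta^d$ agrees with $\sigma[i,\theta]$ on $\{\sigma_i=\theta\}\in\cF_\theta$. Hence Lemma \ref{switch}(ii) and \eqref{frozen} give
\begin{equation}\label{cand}
J_\theta(\sigma)\le J_\theta(\tau^*)\quad\text{on }\{\min\sigma=\theta\},\quad\text{for all }\sigma\in\cS_\theta^d.
\end{equation}
We now fix an arbitrary $\tau\in\cS_\theta^d$ and aim to show that $J_\theta(\tau)\le J_\theta(\tau^*)$ on all of $\Omega$.

\medskip\noindent\emph{Step 3: using the $i$-th right as early as possible.}
For each $i$, the set
\begin{displaymath}
\cR_i=\{\sigma_i:\sigma\in\cS_\theta^d,\ J_\theta(\sigma)\ge J_\theta(\tau)\}
\end{displaymath}
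contains $\tau_i$. Suppose that $\sigma^n\in\cS_\theta^d$, $J_\theta(\sigma^n)\ge J_\theta(\tau)$ and $\sigma^n_i\downarrow\rho$. With $\xi_n=|X(\sigma^n)-X(\sigma^n[i,\rho])|$, it follows from \eqref{lip} and \eqref{frozen} that
\begin{displaymath}
J_\theta(\tau)\le J_\theta(\sigma^n)\le J_\theta(\pi^{i,\rho})+\cE_\theta[\xi_n].
\end{displaymath}
Therefore, by (E1) and (E2),
\begin{equation}\label{closed}
\cE\big[(J_\theta(\tau)-J_\theta(\pi^{i,\rho}))^+\big]\le\cE[\xi_n]\le\delta(\sigma^n_i,\rho)\to0.
\end{equation}
The strict part of (E1) gives $J_\theta(\pi^{i,\rho})\ge J_\theta(\tau)$, so $\rho\in\cR_i$. By Lemma \ref{extremal}, we can thus choose $\alpha^i\in\cS_\theta^d$ such that $J_\theta(\alpha^i)\ge J_\theta(\tau)$ and its $i$-th entry $\alpha^i_i$ is minimal in $\cR_i$.

\medskip\noindent\emph{Step 4: the exchange.}
Let $\theta'=\min\alpha^1\wedge\dots\wedge\min\alpha^d\in\cS_\theta$. We claim that $\theta'=\theta$.

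Take any $\sigma\in\cS_\theta^d$ and put $\mu=\theta'\wedge\min\sigma$. Then $\mu\ge\theta$, and $\sigma,\alpha^1,\dots,\alpha^d$ all lie in $\cS_\mu^d$. Let $A_0=\{\mu=\theta'\}$. For $1\le i\le d$, let $A_i$ be the event that $\mu<\theta'$ and $i$ is the first index with $\sigma_i=\mu$. These events belong to $\cF_\mu$ and partition $\Omega$. For a fixed $i\ge1$, consider
\begin{displaymath}
C=A_i\cap\{J_\mu(\sigma)>J_\mu(\alpha^i)\}\in\cF_\mu,\qquad\kappa=\sigma I_C+\alpha^iI_{C^c}.
\end{displaymath}
By Lemma \ref{switch}, $\kappa\in\cS_\mu^d$ and $J_\mu(\kappa)\ge J_\mu(\alpha^i)$, whence $J_\theta(\kappa)\ge J_\theta(\alpha^i)\ge J_\theta(\tau)$. Thus $\kappa_i\in\cR_i$. Moreover, $\kappa_i=\alpha^i_i$ outside $C$, while $\kappa_i=\mu<\theta'\le\alpha^i_i$ on $C$. The minimality of $\alpha^i_i$ forces $P(C)=0$. In other words, $J_\mu(\sigma)\le J_\mu(\alpha^i)$ on $A_i$.

By Lemma \ref{switch} again, the strategy
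\begin{displaymath}
\sigma'=\sigma I_{A_0}+\sum_{i=1}^d\alpha^iI_{A_i}
\end{displaymath}
satisfies $J_\mu(\sigma')\ge J_\mu(\sigma)$, and so $J(\sigma')\ge J(\sigma)$. It lies in $\cS_{\theta'}^d$, since $\min\sigma\ge\theta'$ on $A_0$. As $\sigma$ was arbitrary, $G(\theta')\ge G(\theta)$. Hence $\theta'\in\cR$, and the maximality of $\theta$ proves the claim.

\medskip\noindent\emph{Step 5: conclusion.}
By Step 4, the events $\{\min\alpha^i=\theta\}$ cover $\Omega$. On the $i$-th of them, \eqref{cand} gives $J_\theta(\tau)\le J_\theta(\alpha^i)\le J_\theta(\tau^*)$. Thus $J(\tau)\le J(\tau^*)$ for every $\tau\in\cS_\theta^d$, that is, $J(\tau^*)=G(\theta)=G(S)$.

Finally, let $\sigma\in\cS_S^d$, and let $\kappa\in\cS_S^d$ equal $\sigma$ on $\{J_S(\sigma)>J_S(\tau^*)\}$ and $\tau^*$ elsewhere. Then
\begin{displaymath}
\cE[J_S(\sigma)\vee J_S(\tau^*)]=J(\kappa)\le G(S)=\cE[J_S(\tau^*)].
\end{displaymath}
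By (E1), $J_S(\sigma)\le J_S(\tau^*)$, as required.
\end{proof}

\begin{remark}
The bound $\sup_{\tau\in\cS_0^d}\cE[X(\tau)]<\infty$, which is an assumption in \cite{L}, follows from Theorem \ref{main} with $S=0$.
\end{remark}

\section{The reduced single stopping problem}

The reduced reward family of \cite{KQR} and \cite{L} is given, for $\rho\in\cS_0$, by
\begin{displaymath}
\widehat X(\rho)=\max_{1\le i\le d}u^{(i)}(\rho),\qquad u^{(i)}(\rho)=\esssup_{\sigma\in\cS_\rho^d}J_\rho(\sigma[i,\rho]).
\end{displaymath}
Our optimal strategy has the form described in those papers: its first exercise time solves the single stopping problem for $\widehat X$.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, $\widehat X(\rho)\in\Dom^+(\cE)$ for all $\rho\in\cS_0$. For each $S\in\cS_0$, the time $\theta=\min\tau^*$ constructed in its proof satisfies
\begin{displaymath}
v(S)=\esssup_{\rho\in\cS_S}\cE_S[\widehat X(\rho)]=\cE_S[\widehat X(\theta)].
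\end{displaymath}
\end{corollary}

\begin{proof}
Step 2 can be carried out with any $\rho\in\cS_0$ in place of $\theta$. It produces $\sigma\in\cS_\rho^d$ with $\widehat X(\rho)=J_\rho(\sigma)\in\Dom^+(\cE)$. If $\rho\ge S$, then $\cE_S[\widehat X(\rho)]=J_S(\sigma)\le v(S)$. For $\rho=\theta$ we may take $\sigma=\tau^*$, which gives equality.
\end{proof}

The proof in \cite{L} passes through the assertion that $\cE[\widehat X(\rho_n)]\to\cE[\widehat X(\rho)]$ whenever $\rho_n\uparrow\rho$ (Theorem 3.16 and Proposition 4.12 of the arXiv version). This can fail even for the linear expectation, which satisfies (H0)--(H7).

\begin{example}
Let $T=2$ and let $\xi$ take the values $\pm1$ with probability $1/2$ each. Let $\cF_t$ be trivial for $t<1$ and generated by $\xi$ for $t\ge1$, and let $\cE_t=E[\,\cdot\,|\cF_t]$. The process $Y_t=\xi\,(t-1)^+$ is continuous and adapted. Put
\begin{displaymath}
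X(\tau_1,\tau_2)=1+Y_{\tau_2}-Y_{\tau_1}\in[0,2].
\end{displaymath}
This family is $2$-admissible, and it is UC$\cE$ because $\delta(\rho,\rho')\le E[|\rho-\rho'|]$. We have $-\xi^-\le Y_t\le\xi^+$, and the two bounds are attained at the stopping times $1+\xi^-$ and $1+\xi^+$. Hence, for deterministic $t\le1$,
\begin{displaymath}
u^{(1)}(t)=1+E[\xi^+|\cF_t],\qquad u^{(2)}(t)=1+E[\xi^-|\cF_t].
\end{displaymath}
It follows that $\widehat X(t)=3/2$ for $t<1$, whereas $\widehat X(1)=2$.
\end{example}

The jump occurs because the agent learns at time $1$ which right to use first. It does not affect Theorem \ref{main}, whose proof uses no continuity of $\widehat X$.

\appendix
\renewcommand\thesection{Appendix A}
\section{ }
\renewcommand\thesection{A}

We record here the framework of \cite{BY1} and the hypotheses as they are numbered in \cite{L}.

\begin{definition}
Let $\Dom(\cE)$ be a set of $\cF_T$-measurable random variables which contains $0$ and $1$, is closed under sums and under multiplication by indicators of events in $\cF_T$, and contains every $\cF_T$-measurable $\xi$ with $0\le\xi\le\eta$ for some $\eta\in\Dom(\cE)$. An $\mathbb{F}$-expectation consists of maps $\cE_t$, $t\in[0,T]$, from $\Dom(\cE)$ to its $\cF_t$-measurable elements such that, for $\xi,\eta\in\Dom(\cE)$:
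\begin{description}
\item[(A1)] $\xi\le\eta$ implies $\cE_t[\xi]\le\cE_t[\eta]$, and $0\le\xi\le\eta$ together with $\cE_0[\xi]=\cE_0[\eta]$ implies $\xi=\eta$;
\item[(A2)] $\cE_s[\cE_t[\xi]]=\cE_s[\xi]$ for $s\le t$;
\item[(A3)] $\cE_t[\xi I_A]=\cE_t[\xi]I_A$ for $A\in\cF_t$;
\item[(A4)] $\cE_t[\xi+\eta]=\cE_t[\xi]+\eta$ when $\eta$ is $\cF_t$-measurable.
\end{description}
\end{definition}

For $\xi\in\Dom^+(\cE)$, put $Z^\xi_t=\liminf_n\cE_{q_n(t)}[\xi]$, where $q_n(t)=(2^{-n}\lceil2^nt\rceil)\wedge T$. The standing hypotheses are as follows, with $\xi,\eta\in\Dom^+(\cE)$ and $A,A_n\in\cF_T$:
\begin{description}
\item[(H0)] $\cE[nI_A]\to\infty$ if $P(A)>0$;
\item[(H1)] $\cE[\xi I_{A_n}]\uparrow\cE[\xi]$ if $I_{A_n}\uparrow1$;
\item[(H2)] $\cE[\xi+\eta I_{A_n}]\downarrow\cE[\xi]$ if $I_{A_n}\downarrow0$;
\item[(H3)] $Z^\xi_\mu\in\Dom^+(\cE)$ for all $\mu\in\cS_0$;
\item[(H4)] $\Dom(\cE)$ contains all real constants.
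\end{description}
Their only role here is to make conditioning at stopping times available, which is needed to state \eqref{value}.

\begin{proposition}[{\cite[Section 2]{BY1}}]
Under (H0)--(H4), for each $\xi\in\Dom^+(\cE)$ the process $Z^\xi$ is a modification of $\{\cE_t[\xi]\}_{t\in[0,T]}$ which is right-continuous with left limits. The operators $\cE_\mu[\xi]:=Z^\xi_\mu$, $\mu\in\cS_0$, map $\Dom^+(\cE)$ to its $\cF_\mu$-measurable elements and satisfy (E1)--(E3).
\end{proposition}

The existence theorem of \cite{L} assumes three further hypotheses, of which we use only (H6):
\begin{description}
\item[(H5)] a finite almost sure limit of $\xi_n\in\Dom^+(\cE)$ lies in $\Dom^+(\cE)$ whenever $\liminf_n\cE[\xi_n]<\infty$;
\item[(H6)] the sub-additivity property (E4) holds;
\item[(H7)] $\cE_\mu[\lambda\xi]=\lambda\cE_\mu[\xi]$ for $\lambda\ge0$, $\mu\in\cS_0$ and $\xi\in\Dom^+(\cE)$.
\end{description}

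\end{document}
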